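# Minimax Kernel-Based Independent Component Analysis of Smooth, Nearly Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel approaches to Independent Component Analysis (ICA) are intended for sources whose departure from Gaussianity escapes low order cumulants. We determine how small this departure may be. Consider a fixed number of sources with densities in a Sobolev ball of order $\beta>1/2$, and $n$ exactly whitened observations. The critical $L^2$ distance from the Gaussian functions is of order $(\sqrt{\log n}/n)^{2\beta/(4\beta+1)}$. At a small multiple of this distance, no estimator improves on a random rotation in the worst case. At a sufficiently large multiple, a source is recovered to a prescribed accuracy by globally minimising an unbiased Gaussian kernel criterion of mutual independence, and a multi-bandwidth version does so without knowing $\beta$. For two sources, this criterion is the Hilbert-Schmidt Independence Criterion (HSIC). For three or more, the sum of pairwise HSIC values optimised by FastKICA is far from optimal. We give sources at a distance of order $(\log n)^{-9\beta}$ for which its global minimiser is asymptotically uniformly distributed, for every deterministic sequence of bandwidths between $n^{\varepsilon-1}$ and $1/\varepsilon$, with $\varepsilon>0$ fixed.

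**Index Terms**

Independent component analysis, Hilbert-Schmidt independence criterion, minimax lower bounds, bandwidth selection, U-statistics.

## I. Introduction

Independent Component Analysis (ICA) seeks to undo an unknown linear mixing of independent sources. With unlimited data this is possible whenever at most one source is Gaussian [1]. With $n$ observations, the sources must differ from Gaussian by some definite amount. That amount limits what any contrast function can achieve.

Much of the statistical theory treats fixed source distributions [2]–[4], or assumes kurtoses bounded away from zero [5]. The study closest to our question is that of Sokol, Maathuis and Falkeborg [6]. They contaminate identically distributed Gaussian sources by a fixed distribution, and find a transition at contamination level $n^{-1/2}$. They ask what happens for other departures from Gaussianity, and for sources with different distributions.

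Kernel contrasts are designed for departures of unknown form. The FastKICA algorithm of Shen, Jegelka and Gretton [7] minimises the Hilbert-Schmidt Independence Criterion (HSIC) [8], summed over all pairs of outputs. One may instead use a single criterion of mutual independence, due to Kankainen [9], which was applied to ICA in [3], [10] and is now known as dHSIC [11]. The authors of [7] probe the limits of their method using two Gaussian sources with sinusoidal perturbations of increasing frequency. They leave the choice of bandwidth open, and note that pairwise and mutual criteria might perform differently on finite samples. An earlier warning against sums of pairwise mutual informations appears in [12].

Sharp results are available for the related problem of testing. Under Sobolev smoothness $\beta$, the smallest detectable $L^2$ departure from a given univariate density has order $n^{-2\beta/(4\beta+1)}$ [13], [14]. For independence of $m$ variables the order is $n^{-2\beta/(4\beta+m)}$, and Gaussian kernel tests attain it [14], [15]. These results do not describe the minimiser of a kernel statistic over rotations.

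In the present work, we find the corresponding boundary for ICA with a fixed number $m$ of sources, smoothness $\beta>1/2$ and exact whitening. It is

$$\delta_n=\left(\frac{\sqrt{\log n}}{n}\right)^{2\beta/(4\beta+1)}. \tag{1}$$

The logarithm is the price of the unknown rotation. The unbiased mutual criterion attains this boundary for every $m$, although as a test it suffers from the curse of dimensionality. The guarantee applies to each source separately, and adapting to $\beta$ costs only a constant factor.

The pairwise contrast behaves very differently once $m\ge3$. At distance $\nu$ from Gaussianity, the mutual criterion needs of order $\nu^{-2-1/(2\beta)}\sqrt{\log(1/\nu)}$ observations. On sinusoidal sources like those of [7], the pairwise contrast still fails with $\exp(c\nu^{-1/(9\beta)})$ observations, for any deterministic bandwidth in $[n^{\varepsilon-1},1/\varepsilon]$. This is a failure of the global minimiser, so more accurate optimisation cannot remove it. It does not occur with two sources.

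Section II sets out the model and the contrasts. Section III proves a linear stability estimate for the ICA model. Section IV establishes the boundary (1), and extends the upper bound to empirical whitening under stronger assumptions. Section V treats the pairwise contrast. Two technical lemmas are proved in the appendices.

## II. Preliminaries: ICA, HSIC and U-Statistics

### A. Linear ICA with Smooth Sources

We observe independent copies $w_1,\dots,w_n$ of

$$w=As,\qquad A=[a_1,\dots,a_m]\in O(m),$$

where $m\ge2$ and the sources $s_i$ are independent with densities $p_i$. Let $g$ be the standard normal density, and $\gamma$ the standard Gaussian measure on $\mathbb R^m$. Fix $\beta>1/2$ and $M>\|g\|_{H^\beta}$. Each $p_i$ belongs to the class $\mathcal P$ of densities with mean zero, variance one and

$$\|p\|_{H^\beta}^2:=\frac1{2\pi}\int(1+t^2)^\beta|\hat p(t)|^2\,dt\le M^2 .$$

These densities are uniformly bounded. Constants $c,C>0$ may change from line to line. They depend only on fixed parameters such as $m,\beta,M$, and $r,\varepsilon$ below.

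A matrix $X=[x_1,\dots,x_m]$ produces outputs $y=X^\top w$. For $X\in O(m)$, the error on source $i$ is

$$\operatorname{err}_i(X)=1-\max_j|a_i^\top x_j| .$$

A *Gaussian function* is a positive multiple of a normal density. We measure non-Gaussianity by

$$\nu(p)=\inf\{\|p-G\|_2: G\text{ a Gaussian function}\}.$$

The Gaussian functions form a smooth three-dimensional embedded submanifold of $L^2(\mathbb R)$, with tangent space $\operatorname{span}\{G,xG,x^2G\}$ at $G$. Consequently,

$$\|f_n\|_2\to0,\quad f_n/\|f_n\|_2\to0\text{ weakly}\quad\Longrightarrow\quad \nu(g+f_n)\sim\|f_n\|_2 . \tag{2}$$

Indeed, a nearest $G$ lies within $2\|f_n\|_2$ of $g$. Thus $G-g$ is a tangent vector up to $O(\|f_n\|_2^2)$, while $f_n$ is asymptotically orthogonal to the tangent space.

### B. Mutual and Pairwise Contrasts

We normalise the Gaussian kernel as $\phi(u)=\lambda^{-1}g(u/\lambda)$, and write $\phi_j^{kl}=\phi(x_j^\top(w_k-w_l))$. For a set of outputs $I=\{j_1,\dots,j_d\}$, put

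$$\Lambda_I^0=\prod_{t=1}^d\phi_{j_t}^{1,2},\qquad \Lambda_I^1=\prod_{t=1}^d\phi_{j_t}^{1,t+1},\qquad \Lambda_I^2=\prod_{t=1}^d\phi_{j_t}^{2t-1,2t}.$$

Let $U[\Lambda]$ be the average of $\Lambda$ over all tuples of distinct observations, and define

$$\widehat J_I(X)=U[\Lambda_I^0]-2U[\Lambda_I^1]+U[\Lambda_I^2].$$

Let $D_I$ be the joint density of $y_I$ minus the product of its marginals. Then

$$J_I(X):=\mathbb E\widehat J_I(X)=(2\pi)^{-d}\int|\hat D_I(t)|^2e^{-\lambda^2|t|^2/2}\,dt. \tag{3}$$

The *mutual contrast* corresponds to $I=\{1,\dots,m\}$. We denote it by $\widehat J_\lambda$ and its mean by $J_\lambda$. It is the unbiased dHSIC statistic of [14].

The *unbiased pairwise contrast* is $\widehat H^u=\sum_{i<j}\widehat J_{\{i,j\}}$, with mean $H$. The *biased pairwise contrast* $\widehat H^b$ is obtained by allowing repeated observations in every average. Up to a positive factor, $\widehat H^b$ is the contrast of [7]. All minimisers below are global, and are chosen measurably.

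### C. Fluctuations of the Contrasts

The Hoeffding decomposition is $U[\Lambda]=\sum_SU[\pi_S\Lambda]$, where $S$ runs over sets of arguments and

$$\pi_S\Lambda=\sum_{T\subset S}(-1)^{|S\setminus T|}\,\mathbb E[\Lambda\mid w_k,\ k\in T].$$

Each $\pi_S\Lambda$ is *canonical*, meaning that it has mean zero in each of its arguments.

We use two published inequalities for bounded canonical kernels $h$. For two arguments and $u\ge1$, with probability at least $1-Ce^{-u}$,

$$\Big|\sum_{k\ne l}h(w_k,w_l)\Big|\le C\left(n\|h\|_2\sqrt u+n\|h\|_{\rm op}u+\sqrt n\,\|h\|_{\infty,2}u^{3/2}+\|h\|_\infty u^2\right) \tag{4}$$

[16, Section 3]. Here $\|h\|_{\rm op}$ is the norm of the integral operator on $L^2$ of the sampling distribution, and $\|h\|_{\infty,2}$ is the largest $L^2$ norm with either argument fixed. For any number of arguments and $q\ge2$,

$$\mathbb E\Big|\sum h\Big|^q\le C_q\,\mathbb E\Big(\sum h^2\Big)^{q/2}, \tag{5}$$

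with sums over distinct tuples. This combines the randomisation theorem with the Khinchin inequality for Rademacher chaos [18, Sections 3.2 and 3.5].

Fix $\varepsilon\in(0,1)$, and assume throughout that

$$n^{\varepsilon-1}\le\lambda\le1/\varepsilon. \tag{6}$$

Let $\mathcal M$ be the set of $m\times m$ matrices with singular values in $[1/2,2]$. Write $Z=O^*(z)$ if, for every $K$, we have $\Pr(|Z|>C_Kz)\le C_Kn^{-K}$, uniformly in $X$, $\lambda$, $A$ and the sources. Put

$$\tau_\lambda=\frac{\sqrt{\lambda^{-1}\log n}+\log n}{n}.$$

**Lemma 1:** Let $X\in\mathcal M$, and let $\Lambda$ be $\Lambda_I^1$ or $\Lambda_I^2$.

(a) The sum $L_I$ of all first order Hoeffding terms of $\widehat J_I$ satisfies
$$L_I=O^*\Big(\sqrt{J_I\log n/n}+\log n/n\Big),\qquad |L_I|\le C\lambda^{-d/2}\sqrt{J_I}.$$

(b) If $|S|=2$, then $U[\pi_S\Lambda]=O^*(\tau_\lambda)$.

(c) If $|S|\ge3$, then $U[\pi_S\Lambda]=O^*(n^{-1-\varepsilon/4}\lambda^{-1/2})$.

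The proof is in Appendix A.

*Remark 1:* With probability at least $1-m/n$, all $|w_k|\le n$. Our statistics, their means and their Hoeffding terms are then $n^C$-Lipschitz in $X$. A union bound over a net of polynomial size therefore makes each of our $O^*$ bounds simultaneous in $X$, and in any $n$ prescribed bandwidths, with probability $1-o(1)$. □

## III. The Mutual Contrast Away from Independence

The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then every variable occurring in both is Gaussian (see [1]). Stability versions exist in other settings, for example [19]. Here we need an $L^2$ estimate that is linear in $\nu$, since any loss in the exponent would change the rate. We use compactness followed by linearisation, a scheme due to Bianchi and Egnell [20].

Let $\mathcal K$ be the set of densities with second moment at most $4$ and $H^\beta$ norm at most a constant $M'\ge M$. It is compact in $L^2$, since Sobolev norms are bounded and $\int_{|x|>R}f^2\le C/R^2$ on $\mathcal K$. For $X\in\mathcal M$, each output contains some source with a coefficient bounded away from zero. We may thus choose $M'$ so that $\mathcal K$ contains all output densities.

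**Lemma 2:** Write $c_\theta=\cos\theta$ and $s_\theta=\sin\theta$. For each $r>0$ there is $c>0$ such that

$$\big\|f(u)h(v)-a(c_\theta u+s_\theta v)\,b(-s_\theta u+c_\theta v)\big\|_{L^2(\mathbb R^2)}\ge c\,\nu(f)\|h\|_2 \tag{7}$$

whenever $f,a\in\mathcal K$, $h,b\in L^2$, $h\ge0$ and $|c_\theta s_\theta|\ge r$.

*Proof:* Otherwise there is a sequence with $\|h\|_2=1$ and $\nu(f)>0$, along which the left side $\Delta$ of (7) is $o(\nu(f))$. Then $\Delta\to0$, and $b$ is bounded in $L^2$. Along a subsequence, $\theta$ converges, $f$ and $a$ converge strongly, and $b$ converges weakly.

Multiplying the difference in (7) by $f(u)$ and integrating over $u$ gives $\|f\|_2^2h=Tb+o(1)$, where $T$ has kernel

$$T(v,z)=\frac1{|s_\theta|}\,f\Big(\frac{c_\theta v-z}{s_\theta}\Big)\,a\Big(\frac{v-c_\theta z}{s_\theta}\Big).$$

These kernels converge in $L^2(\mathbb R^2)$, so the operators converge in norm to a compact operator. Hence $h$ converges strongly.

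In the limit, the two products in (7) agree. Square them and normalise to a probability density. By the Darmois–Skitovich theorem, the limits of $f$ and $h$ are Gaussian functions. Their widths agree because the rotated coordinates are uncorrelated.

Let $f_0$ be a Gaussian function nearest to $f$. Let $h_0$ be nearest to $h$ among Gaussian functions with the width of $f_0$. The parameters of both converge. Translations, a common dilation and scalar multiplications preserve the form of (7), and here they change norms by bounded factors. We may therefore take $f_0=h_0=\chi_0$, where $\chi_k$ are the orthonormal Hermite functions. The first order conditions for the nearest points give

$$f=\chi_0+\sum_{k\ge3}f_k\chi_k,\qquad h=\chi_0+\sum_{k\ge2}h_k\chi_k .$$

Set $f_2=0$ and $\rho^2=\sum_{k\ge2}(f_k^2+h_k^2)$. Then $\rho\to0$ and $\Delta=o(\rho)$.

Expand both products in the basis $\chi_j(u')\chi_l(v')$, where $(u',v')$ are the rotated coordinates. Let $\Pi$ project onto the terms with $j,l\ge1$. The function $\chi_0\otimes\chi_0$ is rotation invariant, and the second product $F$ in (7) is within $O(\rho)$ of it. Its coefficients satisfy $F_{jl}=F_{j0}F_{0l}/F_{00}$, so $\|\Pi F\|_2=O(\rho^2)$.

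The first product equals $\chi_0\otimes\chi_0+E+O(\rho^2)$, where $E=(f-\chi_0)\otimes\chi_0+\chi_0\otimes(h-\chi_0)$. Rotation preserves total Hermite degree, and the Hermite addition formula gives

$$\|\Pi E\|_2^2=\sum_{k\ge2}\Big[f_k^2+h_k^2-(c_\theta^kf_k+s_\theta^kh_k)^2-((-s_\theta)^kf_k+c_\theta^kh_k)^2\Big].$$

For $k=2$, the bracket equals $2c_\theta^2s_\theta^2h_2^2$. For $k\ge3$, the two subtracted squares sum to at most $f_k^2+h_k^2$ times

$$(|c_\theta|^3+|s_\theta|^3)^2\le c_\theta^4+s_\theta^4=1-2c_\theta^2s_\theta^2 .$$

Thus $\Delta\ge\sqrt2\,r\rho-O(\rho^2)$, a contradiction. ■

**Corollary 1:** For each $r>0$ there is $c>0$ such that, if $X\in O(m)$, $f_1,\dots,f_m\in\mathcal K$ and $\operatorname{err}_i(X)\ge r$, then

$$\Big\|\prod_lp_l(a_l^\top w)-\prod_lf_l(x_l^\top w)\Big\|_{L^2(\mathbb R^m)}\ge c\,\nu(p_i).$$

*Proof:* Choose $j$ with $m^{-1/2}\le|a_i^\top x_j|\le1-r$. Restrict both products to a plane $z+\operatorname{span}\{a_i,x_j\}$, with $z$ orthogonal to this span. They take the form in (7), with $f=p_i$, $a=f_j$ and factors $h_z,b_z$. Square (7) and integrate over $z$. The result follows because $\int\|h_z\|_2^2\,dz=\prod_{l\ne i}\|p_l\|_2^2\ge c$. ■

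Finally, let $D=D_{\{1,\dots,m\}}$. Its $H^\beta(\mathbb R^m)$ norm is bounded for $X\in\mathcal M$. Splitting its Fourier transform at $|t|=1/\lambda$ gives

$$\|D\|_2^2\le C\big(J_\lambda(X)+\lambda^{2\beta}\big). \tag{8}$$

## IV. The Minimax Boundary and its Attainment

### A. A Lower Bound for All Estimators

We combine the random sign perturbations of Ingster [13] with a random rotation. Two independent rotations rarely have nearly parallel columns, and this produces the logarithm in (1).

**Theorem 1:** There are $c>0$ and finite sets $\mathcal P_n\subset\{p\in\mathcal P:\nu(p)\ge c\delta_n\}$, for large $n$, with the following property. Draw $p$ uniformly from $\mathcal P_n$, give every source the density $p$, and draw $A$ independently from Haar measure. Then for any estimators $\widehat X_n\in O(m)$, the matrix $A^\top\widehat X_n$ converges in distribution to Haar measure.

*Proof:* Fix a smooth $\psi$ supported in $(0,1)$, orthogonal to $1,x,x^2$, with $\|\psi\|_2=1$. For a small constant $c_0$, put

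$$N=\big\lceil(n^2/\log n)^{1/(4\beta+1)}\big\rceil,\qquad \alpha=c_0N^{-\beta},\qquad \psi_k(x)=\sqrt N\,\psi(Nx-k).$$

Let $\mathcal P_n$ consist of the functions

$$p_\xi=g+\frac{\alpha}{\sqrt N}\sum_{k=0}^{N-1}\xi_k\psi_k,\qquad \xi\in\{-1,1\}^N.$$

The perturbation is supported in $[0,1]$. It has $L^2$ norm $\alpha$ and supremum $O(\alpha)$. By interpolation from integer orders, its $H^\beta$ norm is at most $Cc_0$. Thus $p_\xi\in\mathcal P$ for small $c_0$ and large $n$. The perturbation integrates to zero on each of the $N$ cells, so (2) gives $\nu(p_\xi)\sim\alpha\sim c_0\delta_n$, uniformly in $\xi$.

The likelihood ratio of one observation with respect to $\gamma$ is

$$\ell_{A,\xi}(w)=1+\frac\alpha{\sqrt N}\sum_{i,k}\xi_k\frac{\psi_k}{g}(a_i^\top w)+O(\alpha^2).$$

Since $\mathbb E_\gamma\ell_{A,\xi}=1$, it follows that

$$\mathbb E_\gamma[\ell_{A,\xi}\ell_{A',\xi'}]=1+\frac{\alpha^2}N\,\xi^\top G\xi'+O(\alpha^3),\qquad G=\sum_{i,j}V^*T_{a_i^\top a'_j}V .$$

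Here $V:\mathbb R^N\to L^2(g)$ maps the $k$-th basis vector to $\psi_k/g$, and has bounded norm. The operator $T_\rho$ is conditional expectation between standard normal variables with correlation $\rho$, and has eigenvalues $1,\rho,\rho^2,\dots$. With $\rho_*=\max_{i,j}|a_i^\top a'_j|$, we obtain

$$\|G\|_{\rm op}\le C,\qquad \|G\|_{\rm F}^2\le C\min\{N,(1-\rho_*^2)^{-1}\}. \tag{9}$$

Let $t=n\alpha^2/N$. Then $t^2N\le c_0^4\log n$, and $n\alpha^3\to0$ because $\beta>1/2$. The inequality $\cosh x\le e^{x^2/2}$ lets us replace $\xi$, and then $\xi'$, by standard normal vectors in $\mathbb E\exp(t\xi^\top G\xi')$. Hence

$$\mathbb E_{\xi,\xi'}\big(\mathbb E_\gamma[\ell_{A,\xi}\ell_{A',\xi'}]\big)^n\le e^{o(1)}\det(I-t^2G^\top G)^{-1/2}\le\exp\big(t^2\|G\|_{\rm F}^2+o(1)\big). \tag{10}$$

Fix a set $\mathcal S\subset O(m)$ of positive measure. Draw $A,A'$ independently from Haar measure conditioned on $\mathcal S$. The event $1-\rho_*^2\le N^{-1/2}$ has probability at most $C_{\mathcal S}N^{-1/4}$. By (9), the average of (10) is at most

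$$(1+o(1))\Big[\exp\big(CN^{-1/2}\log n\big)+C_{\mathcal S}N^{-1/4}n^{Cc_0^4}\Big].$$

This tends to one for a small $c_0$ that does not depend on $\mathcal S$. So the law of the sample, given $A\in\mathcal S$, approaches $\gamma^{\otimes n}$ in $\chi^2$ divergence, and hence in total variation.

Partition $O(m)$ into finitely many such sets of small diameter. The cell containing $A$ is then asymptotically independent of the sample. For continuous $F$, the expectation $\mathbb EF(A^\top\widehat X_n)$ therefore differs from the Haar integral of $F$ by $o(1)$, plus an error that vanishes with the diameter. ■

### B. Optimality of the Mutual Contrast

We consider two estimators. The first minimises $\widehat J_\lambda$ over $O(m)$ at $\lambda=\delta_n^{1/\beta}$. The second uses neither $\beta$ nor $M$. Let $\mathcal L$ be the set of powers of two in $[n^{-2/3},e^{-\sqrt{\log n}}]$, and take

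$$\widehat X\in\arg\min_{X\in O(m)}\ \max_{\lambda\in\mathcal L}\ \sqrt\lambda\,\Big(\widehat J_\lambda(X)-\min_{O(m)}\widehat J_\lambda\Big). \tag{11}$$

**Theorem 2:** For each $r>0$ there is $C$ such that either estimator satisfies

$$\operatorname{err}_i(\widehat X)<r\quad\text{for every }i\text{ with }\nu(p_i)\ge C\delta_n,$$

with probability tending to one, uniformly over $A\in O(m)$ and $p_1,\dots,p_m\in\mathcal P$.

*Proof:* Take $\varepsilon=1/3$ and $I=\{1,\dots,m\}$. The only random Hoeffding term of $\widehat J_\lambda$ not covered by Lemma 1 is $U[\pi_{\{1,2\}}\Lambda_I^0]$. But $\Lambda^0_I$ is a multiple of $\exp(-|X^\top(w_1-w_2)|^2/2\lambda^2)$. This term is therefore a function $R_\lambda(XX^\top)$, and is constant on $O(m)$. By Lemma 1 and Remark 1, with probability tending to one,

$$\big|\widehat J_\lambda(X)-J_\lambda(X)-R_\lambda(XX^\top)\big|\le\tfrac12J_\lambda(X)+C\tau_\lambda \tag{12}$$

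for all $X\in\mathcal M$ and all bandwidths in use. For these bandwidths, $\sqrt\lambda\,\tau_\lambda\asymp\sqrt{\log n}/n$.

Since $J_\lambda(A)=0$, (12) shows that the objective in (11) is at most $C\sqrt{\log n}/n$ at $A$. The same bound then holds at its minimiser. Thus (11) satisfies $\widehat J_\lambda(\widehat X)\le\widehat J_\lambda(A)+C\tau_\lambda$ for every $\lambda\in\mathcal L$. The first estimator satisfies this inequality at its own bandwidth.

In either case, for large $n$ the inequality holds at some $\lambda\asymp\delta_n^{1/\beta}$, where $\tau_\lambda\asymp\lambda^{2\beta}\asymp\delta_n^2$. By (12), $J_\lambda(\widehat X)\le C\delta_n^2$. By (8), $\|D\|_2\le C\delta_n$ at $\widehat X$. Corollary 1 now shows that $\operatorname{err}_i(\widehat X)\ge r$ forces $\nu(p_i)\le C\delta_n$. ■

*Remark 2:* The term $R_\lambda$ carries the $m$-dimensional noise that limits dHSIC as a test. It drops out of ICA just as the joint entropy drops out of the mutual information contrast [1]. Note also that Theorem 2 allows any number of the remaining sources to be Gaussian. □

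### C. Empirical Whitening

**Corollary 2:** Assume in addition that $\beta\ge1$ and $\mathbb E e^{|s_i|/M_1}\le2$ for a fixed $M_1$. Let the mixing matrix be any invertible matrix, and apply either estimator after whitening by the sample covariance. For each $r>0$ there is $C$ such that, with probability tending to one, every source with $\nu(p_i)\ge C\delta_n$ has a coefficient of modulus greater than $1-r$ in some output.

*Proof:* Let $B$ be the inverse square root of the sample covariance of $s$. The candidate outputs are $(BO)^\top s$ with $O\in O(m)$. In source coordinates, the search is thus over $X=BO$, and $XX^\top=B^2$ is again constant. With probability tending to one, $\|B-I\|\le n^{-1/2}\log n$.

For a fixed such $B$, let $P$ and $P_B$ be the densities of $s$ and $Bs$. On the ball of radius $\log^2n$, their $L^2$ distance is at most $C\|B-I\|\log^2n$, since $P$ is bounded in $H^1$. Outside the ball, both are bounded and have mass $O(n^{-2})$. Hence $\|P_B-P\|_2\le n^{-1/2}(\log n)^C$. The same splitting, with the Cauchy–Schwarz inequality on the ball, gives such a bound for each marginal.

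It follows that $J_\lambda(B)\le(\log n)^C/n=o(\tau_\lambda)$ for all bandwidths in use. Since (12) is uniform on $\mathcal M$, the preceding proof applies with $B$ as the comparison point. It gives $\|D\|_2\le C\delta_n$ at the estimate $B\widehat O$. The density of $\widehat O^\top s$ is then within $C\delta_n$ of a product of members of $\mathcal K$. Apply Corollary 1 with $r/2$, and use $B\to I$. ■

## V. The Pairwise Contrast with Three or More Sources

We now use the sinusoidal sources of [7, Section V-C], with a reduced amplitude and a negligible correction of the mean. Put $\omega=(\log n)^9$ and $\alpha=c_0\omega^{-\beta}$, and let

$$p_n(x)=g(x)\Big(1+\alpha\sin\omega x-\alpha\omega e^{(1-\omega^2)/2}\sin x\Big). \tag{13}$$

For small $c_0\le1$ and large $n$, we have $p_n\in\mathcal P$. By (2), $\nu(p_n)\asymp(\log n)^{-9\beta}$. This is much larger than $\delta_n$, so both estimators of Theorem 2 recover these sources.

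Let $d(X,X')$ be the Frobenius distance modulo permutations and sign changes of columns.

**Theorem 3:** Let $m\ge3$, let $A\in O(m)$, and give every source the density (13). Take any deterministic bandwidths satisfying (6), and let $\widehat X_n$ minimise $\widehat H^b$ or $\widehat H^u$ over $O(m)$. Then $A^\top\widehat X_n$ converges in distribution to Haar measure, modulo permutations and sign changes of columns.

We will show that $\widehat X_n$ nearly minimises a random function of purely Gaussian data. Let $w_k^\circ\sim\gamma$ be independent, and put

$$q=\phi*g,\qquad \kappa(u,v)=\phi(u-v)-q(u)-q(v)+\textstyle\int qg,$$

$$h_X^\circ(w,w')=\sum_{i<j}\kappa(x_i^\top w,x_i^\top w')\,\kappa(x_j^\top w,x_j^\top w').$$

Let $Q(X)=U[h_X^\circ]$, evaluated on the $w_k^\circ$. This is the second order Hoeffding term of $\widehat H^u$ under $\gamma$. Indeed, replacing $\phi$ by $\kappa$ leaves $\widehat H^u$ unchanged, and makes $\Lambda^0,\Lambda^1,\Lambda^2$ canonical of orders two, three and four. Set

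$$\sigma=\frac1{n\lambda},\qquad \eta=(\log n)^{-9/8}.$$

**Lemma 3:** Let $m\ge3$ and $r>0$. With probability tending to one, any $X,X'\in O(m)$ at which $Q\le\min Q+\eta\sigma$ satisfy $d(X,X')<r$.

The proof is in Appendix B.

*Proof of Theorem 3:* We may take $A=I$. Dropping the last term in (13) changes the law of the sample by $o(1)$ in total variation, so we drop it. The density of $w$ relative to $\gamma$ is $1+O(\alpha)$. We can therefore take independent pairs $(w_k,w_k^\circ)$ with $\Pr(w_k\ne w_k^\circ)\le C\alpha$.

*1) Second order terms.* Write the second order part of $\widehat H^u$ as $U[h_X]$, with $h_X$ symmetric. Define the envelope

$$\mathcal E(w_1,w_2)=\sum_{i<j}(1+\phi_i^{12})(1+\phi_j^{12}).$$

Under either sampling distribution,

$$\|\mathcal E\|_\infty\le C\lambda^{-2},\qquad \|\mathcal E\|_{\infty,2}\le C\lambda^{-1},\qquad \sup_w\mathbb E\,\mathcal E(w,w')\le C. \tag{14}$$

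The kernels $h_X$ and $h_X^\circ$ are the same signed sum of conditional expectations of nonnegative kernels, taken under the two distributions. Each expectation is at most $C\mathcal E$, directly for $\Lambda^0$ and by (19) for $\Lambda^1,\Lambda^2$. Changing the distribution multiplies it by $1+O(\alpha)$. Thus $|h_X^\circ|\le C\mathcal E$ and $|h_X-h_X^\circ|\le C\alpha\mathcal E$.

The kernel $h_X(w_1,w_2)-h_X^\circ(w_1^\circ,w_2^\circ)$ is canonical for the coupled pairs. Its modulus is at most

$$C\big(\alpha+\mathbf 1_{w_1\ne w_1^\circ}+\mathbf 1_{w_2\ne w_2^\circ}\big)\big(\mathcal E(w_1,w_2)+\mathcal E(w_1^\circ,w_2^\circ)\big).$$

Its $L^2$ norm, and hence its operator norm, is at most $C\sqrt\alpha/\lambda$. By (4), its U-statistic is $O^*(\sigma\sqrt\alpha\log n)$. Moreover, $\sqrt\alpha\log n\le(\log n)^{-5/4}=o(\eta)$. Lemma 1(c) and Remark 1 now give, with probability tending to one and uniformly on $O(m)$,

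$$\widehat H^u=H+L+Q+o(\eta\sigma),\qquad L=\sum_{i<j}L_{\{i,j\}}. \tag{15}$$

*2) The bias.* Sort the tuples in $\widehat H^b$ by their repeated indices. This expresses $\widehat H^b-\widehat H^u$ as a constant plus a linear combination, with deterministic coefficients $O(1/n)$, of

$$U[\Lambda^0_{\{i,j\}}],\quad U[\Lambda^1_{\{i,j\}}],\quad U[\Lambda^2_{\{i,j\}}],\quad \phi(0)\,U[\phi_i^{12}].$$

Each of these U-statistics is within $O^*(n^{-c})$ of its mean. Indeed, its first order kernels are bounded, and its other terms are controlled by (4), (14) and Lemma 1. Each mean is within $O(\alpha)$ of its value under $\gamma$, which does not depend on $X$. Hence

$$\widehat H^b-\widehat H^u=\text{constant}+O^*(\alpha\sigma). \tag{16}$$

So (15) also holds for $\widehat H^b$, after subtracting a constant. Write $\widehat H$ for either contrast, normalised in this way.

*3) The population and first order terms.* The characteristic function of $y$ is

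$$\sum_{z\in\{-1,0,1\}^m}c_z\exp\big(-|t+\omega X^\top z|^2/2\big),\qquad c_{(0,\dots,0)}=1,\quad |c_z|\le1. \tag{17}$$

Let $\mathcal G$ be the set of $X\in O(m)$ with $|x_l^\top z|\ge\omega^{-1/2}$ for all $l$ and all nonzero $z$ in this sum. Its Haar measure tends to one.

Since $m\ge3$, every pair of outputs omits some coordinate $l$. If $X\in\mathcal G$ and $t_l=0$, every term of (17) with $z\ne0$ has modulus at most $e^{-\omega/2}$. By (3),

$$H(X)\le C\lambda^{-2}e^{-\omega/8}. \tag{18}$$

If $\lambda\ge\omega^{-1/2}$, then (18) holds for every $X$. For $|t|\le\omega/2$, the terms with $z\ne0$ are at most $e^{-\omega^2/8}$, and the weight in (3) has mass at most $C\lambda^{-2}e^{-\omega/8}$ on the rest of the plane.

Wherever (18) holds, Lemma 1(a) shows that $|H+L|$ is smaller than every power of $1/n$. In the remaining case $\lambda<\omega^{-1/2}$, the same lemma gives, with probability tending to one and uniformly in $X$,

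$$H+L\ge-C\log n/n=-C\sigma\lambda\log n=-o(\eta\sigma).$$

*4) Comparison of minimisers.* We have shown that, with probability tending to one,

$$\widehat H\ge Q-\eta\sigma/2\ \text{ on }O(m),\qquad \widehat H\le Q+\eta\sigma/2\ \text{ on }\mathcal G.$$

Choose a minimiser $X^\circ$ of $Q$ by rotating the Gaussian sample by an independent Haar matrix, selecting a minimiser, and rotating back. Then $X^\circ$ is Haar distributed, so it lies in $\mathcal G$ with probability tending to one. In that case $Q(\widehat X_n)\le Q(X^\circ)+\eta\sigma$. By Lemma 3, $d(\widehat X_n,X^\circ)\to0$ in probability. ■

*Remark 3:* The hypothesis $m\ge3$ is needed, even for the biased contrast. For $m=2$ and $\lambda=n^{-1/2}$, equations (12) and (16) give $J_\lambda(\widehat X_n)\le Cn^{-1/2}$. Then (8) and Corollary 1 show that both sources (13) are recovered. An experiment with two sources therefore cannot reveal the failure in Theorem 3. □

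## VI. Conclusion

For a fixed number of Sobolev smooth sources and exactly whitened data, (1) is the order of the smallest departure from Gaussianity that guarantees recovery. The mutual kernel contrast reaches this limit, and (11) removes the need to choose its bandwidth. With three or more sources, the pairwise contrast reaches no polynomial rate for deterministic bandwidths in the range (6).

Some questions remain. We have not optimised the power of the logarithm in Theorem 3, and that theorem does not cover empirical whitening or data-dependent bandwidths. Our upper bounds concern global minimisers. Since the mutual contrast lacks the diagonal Hessian exploited in [7], it would be useful to find an equally cheap Newton-like method for it.

## Appendix A: Bounds on the Hoeffding Terms

We prove Lemma 1. The joint density of $y_I$ is uniformly bounded. To see this, choose a $d\times d$ minor of its coefficient matrix that is bounded away from zero, and condition on the other sources.

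*Part (a).* Let $f_j$ be the output densities, and put $F=\phi^{\otimes d}*D_I$. Summing the conditional expectations given one observation shows that $L_I$ is the centred sample mean of

$$\ell(y)=2F(y)-2\sum_{j\in I}\int F(y_j,z_{-j})\prod_{i\in I\setminus\{j\}}f_i(z_i)\,dz_{-j}.$$

We have $\|F\|_\infty\le C$. By (3), also $\|F\|_2^2\le J_I$ and $\|F\|_\infty\le C\lambda^{-d/2}\sqrt{J_I}$. Boundedness of the densities and the Cauchy–Schwarz inequality give $\mathbb E\ell^2\le CJ_I$. Both claims follow, the first by Bernstein's inequality.

*Part (b).* View each factor $\phi_j^{kl}$ as an edge between $k$ and $l$. Then $\Lambda_I^1$ is a star and $\Lambda_I^2$ is a matching. For either kernel,

$$\mathbb E[\Lambda\mid w_k,\ k\in T]\le C\prod_{\text{edges inside }T}\phi_j^{kl}. \tag{19}$$

For the matching, and for the star with its centre in $T$, every other edge integrates to a bounded function. If the centre is outside $T$, first integrate the leaves outside $T$. What remains is a product of probability densities in distinct output coordinates of the centre. Its integral against the bounded density of $y_I$ is bounded.

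It follows that $|\pi_S\Lambda|\le C\prod(1+\phi_j^{kl})$, with the product over edges inside $S$. For $|S|=2$ there is at most one edge. The four norms in (4) are then at most $C\lambda^{-1/2}$, $C$, $C\lambda^{-1/2}$ and $C\lambda^{-1}$ respectively, the second by Schur's test. Taking $u=K\log n$ proves (b).

*Part (c).* Let $v=|S|\ge3$. The edges inside $S$ form a forest with $e\le v-1$ edges. Put

$$Z=\max_{j,k}\sum_{l\ne k}(1+\phi_j^{kl})^2.$$

Summing out leaves successively gives $\sum(\pi_S\Lambda)^2\le Cn^{v-e}Z^e$. Given $w_k$, the summands in $Z$ are independent, are at most $C\lambda^{-2}$, and have mean at most $C\lambda^{-1}$. Since $n\lambda\ge1$, we obtain $\mathbb EZ^q\le C_q\,n\,(n/\lambda)^q$ for all $q\ge1$. By (5),

$$\|U[\pi_S\Lambda]\|_{L^q}\le C_q\,n^{1/q-v/2}\lambda^{-(v-1)/2}\le C_q\,n^{1/q-1-\varepsilon/2}\lambda^{-1/2}.$$

Markov's inequality with large $q$ proves (c). ■

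## Appendix B: Near-Minimisers for Gaussian Data

We prove Lemma 3. In this appendix, all observations and all $L^q$ norms refer to $\gamma$. By passing to subsequences, we may assume $\lambda\to\lambda_0\in[0,1/\varepsilon]$.

Call $(X,X')$ *separated* if $d(X,X')\ge r$, and write $h=h_X^\circ-h_{X'}^\circ$. For $m\ge3$, the planes spanned by pairs of columns determine the columns up to order and sign. By compactness, a separated pair therefore has a plane $\mathcal V=\operatorname{span}\{x_i,x_j\}$ whose largest principal angle with every such plane of $X'$ is at least $c$.

### A. A Uniform Variance Bound

**Lemma 4:** Let $n/2\le N\le n$ and $F=\sum_{k\le N}h(w_k,\cdot)$. For each $\zeta>0$ there is $\rho>0$ such that, with probability at least $1-\zeta-o(1)$, every separated pair satisfies $\|F\|_2\ge\rho\sqrt n/\lambda$.

*Proof:* Every derivative of $h_X^\circ$ in $X$ is canonical, and those of order at most $m^2$ have $L^2$ norm at most $C\lambda^{-C}$. Apply the Sobolev embedding on $O(m)$, followed by Markov's inequality. With probability at least $1-\zeta/2$, the map $(X,X')\mapsto F\in L^2(\gamma)$ is Lipschitz with constant $C_\zeta\lambda^{-C}\sqrt n$.

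It thus suffices to prove $\|F\|_2\ge2\rho\sqrt n/\lambda$ on a net of separated pairs of size at most $C_\zeta\lambda^{-C}\rho^{-d_*}$, where $d_*=m(m-1)$.

*Case $\lambda_0=0$.* In $L^2$, we have $h_X^\circ=\sum_{i<j}\phi_i^{12}\phi_j^{12}+O(\lambda^{-1/2})$. The summand belonging to $\mathcal V$ has squared norm of order $\lambda^{-2}$, and nonnegative inner products with the other summands. Its inner product with any summand for $X'$ is $O(\lambda^{-1})$, since the product has height $O(\lambda^{-4})$ and Gaussian decay at scale $\lambda$ in at least three directions. Hence $\|h\|_2\ge c/\lambda$.

Put $h_2(w,w')=\int h(w,z)h(w',z)\,\gamma(dz)$, so that $\|F\|_2^2=\sum_{k,l}h_2(w_k,w_l)$. By (14) and Schur's test, $\|h\|_{\rm op}\le C$. Therefore $\|h_2\|_{\infty,2}\le C/\lambda$ and $\|h_2\|_\infty\le C/\lambda^2$.

By Hoeffding's inequality, the terms with $k=l$ sum to at least $cn/\lambda^2$, except with probability $e^{-cn}$. By (4) with $u=\lambda^{-1/4}$, the other terms sum to $o(n/\lambda^2)$, except with probability $Ce^{-u}$. For small $\rho$, a union bound over the net finishes this case.

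*Case $\lambda_0>0$.* We first show that $h$, at bandwidth $\lambda_0$, has infinite rank. Translate both arguments to infinity along a direction orthogonal to no column of $X$ or $X'$. The kernel tends to a function of $z=w-w'$, namely

$$\sum_{i<j}\big(\phi(x_i^\top z)+b\big)\big(\phi(x_j^\top z)+b\big)-\sum_{i<j}\big(\phi(x_i'^\top z)+b\big)\big(\phi(x_j'^\top z)+b\big),\qquad b=\textstyle\int qg .$$

If $h$ had finite rank, all its minors of some order would vanish, and so would those of this limit. The translates of the limit would then span a finite-dimensional space, so its Fourier transform would have finite support. But that transform includes a Gaussian measure on $\mathcal V$, which the measures on the other planes and lines cannot cancel.

By continuity and compactness, the first $d_*+1$ singular values of $h$ are bounded below over separated pairs. For a fixed pair, replacing $\lambda$ by $\lambda_0$ changes $F/\sqrt N$ by $o(1)$ in mean square. Projecting onto the corresponding eigenfunctions and applying the central limit theorem gives

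$$\limsup_n\Pr\big(\|F\|_2<2\rho\sqrt n/\lambda\big)\le C\rho^{d_*+1}.$$

Here the net can be fixed independently of $n$, with at most $C_\zeta\rho^{-d_*}$ points. A union bound and a small choice of $\rho$ finish the proof. ■

### B. Resampling

Perturbing a random function to study its near-minimisers is a familiar device; see [21]. In our setting, two separated near-minimisers would allow a partial resampling to lower the expected minimum, although resampling preserves its distribution.

*Proof of Lemma 3:* Let $\mathcal A$ be the event that a separated pair of near-minimisers exists. On $\mathcal A$, select such a pair $(X,X')$. Otherwise, let $X=X'$ be a minimiser.

Put $t=\eta/\log n$. Place each index independently in a set $\mathcal B$ with probability $t$, and replace the observations in $\mathcal B$ by fresh ones $\tilde w_k$. The resulting function $\widetilde Q$ has the same law as $Q$. Given the original sample, its mean is $(1-t)^2Q$. With $\Delta=\widetilde Q(X)-\widetilde Q(X')$, we have

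$$\mathbb E\min Q\le\mathbb E\min\{\widetilde Q(X),\widetilde Q(X')\}\le(1-t)^2(\mathbb E\min Q+\eta\sigma)-\tfrac12\mathbb E|\Delta|.$$

By (4), (14) and the net of Remark 1, $\mathbb E\sup|Q|\le C\sigma\log n$. The exceptional events contribute negligibly, since for Gaussian data they have probability $O(n^{-K})$ for any chosen $K$, while $|Q|\le Cn^2$. Thus

$$\mathbb E|\Delta|\le C\eta\sigma. \tag{20}$$

Now condition on the original sample and on $\mathcal B$, and put $F=\sum_{k\notin\mathcal B}h(w_k,\cdot)$. Then

$$n(n-1)\Delta=\text{constant}+2\sum_{k\in\mathcal B}F(\tilde w_k)+\sum_{\substack{k,l\in\mathcal B\\k\ne l}}h(\tilde w_k,\tilde w_l). \tag{21}$$

Fix $\zeta>0$. With probability at least $1-\zeta-o(1)$, we have $tn/2\le|\mathcal B|\le2tn$ and, for all separated pairs,

$$\|F\|_2\ge\rho\sqrt n/\lambda,\qquad \sup_{|w|\le n}|F(w)|\le C\Big(\frac{\sqrt{n\log n}}\lambda+\frac{\log n}{\lambda^2}\Big)\le\frac{n^{1-\varepsilon/3}}\lambda .$$

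The first bound is Lemma 4. The second follows from Bernstein's inequality, (14), and a polynomial net in $(X,X',w)$. Call this event $\mathcal C$. The region $|w|>n$ contributes negligibly to $\|F\|_4$, so on $\mathcal C$ we have $\|F\|_4^4\le|\mathcal B|\,\|F\|_2^4$ for large $n$.

On $\mathcal A\cap\mathcal C$, the centred sum $Y=\sum_{k\in\mathcal B}F(\tilde w_k)$ therefore satisfies $\mathbb EY^4\le4(\mathbb EY^2)^2$, conditionally. Hölder's inequality gives

$$\mathbb E|Y|\ge\tfrac12\sqrt{|\mathcal B|}\,\|F\|_2\ge c\rho\sqrt t\,n/\lambda.$$

Adding a constant to a centred variable at most halves its $L^1$ norm. The last sum in (21) has $L^2$ norm at most $Ctn/\lambda$, which is of smaller order. Consequently,

$$\mathbb E|\Delta|\ge c\rho\sqrt t\,\sigma\Pr(\mathcal A\cap\mathcal C).$$

Together with (20), this gives $\Pr(\mathcal A\cap\mathcal C)\le C\rho^{-1}\sqrt{\eta\log n}\to0$. Since $\zeta$ was arbitrary, $\Pr(\mathcal A)\to0$. ■
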